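# Differentially Private Kernel Prediction from One Gaussian Draw

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain & Thakurta (2013) showed that a learner holding $n$ training points can privately answer exponentially many kernel prediction queries, with error of order $1/\sqrt n$ in any dimension. Their proof rests on the round-by-round privacy analysis of online query release. We give a short, self-contained proof that needs no such analysis. The learner perturbs its predictor once with a Gaussian process and answers through a perceptron trained on the perturbed values. Privacy is that of a single Gaussian vector. Accuracy, even against adaptive queries, follows from a union bound. The proof uses no sparse vector argument, composition theorem or martingale, and it improves both logarithmic factors in the error. We also give a short direct analysis of the original algorithm, and extend our method to the other two models of Jain & Thakurta.

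## 1. Introduction

A kernel predictor is stored as a combination of training points, so publishing it exposes those points. Jain & Thakurta (2013) proposed that a trusted learner keep the predictor and release only its predictions. Their main theorem (Theorems 2 and 3 of their paper) states that $T$ predictions can be released interactively under $(\epsilon,\delta)$-differential privacy, each with error of order $\sqrt{\log T/n}$. The kernel is arbitrary, and each test point may depend on the earlier answers.

The proofs we know all use the same kind of algorithm. It keeps a public predictor, tests it with fresh noise in every round, and corrects it at most $B$ times. The privacy analysis then has two tasks. It must show that the many rounds without a correction cost little, and that the costs of the other rounds add up like $\sqrt B$ rather than $B$.

We remove both tasks by adding all the noise before the interaction starts. Everything afterwards is post-processing. The remaining danger is to accuracy, since the user might learn the noise and then ask a query on which it is large. But the answers are determined by the times and signs of at most $B$ corrections, so a given user can only ever reach $T(2T)^B$ points. The largest of that many Gaussians is of order $\sqrt{B\log T}$ standard deviations. This is where the factor $\sqrt B$ now comes from.

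### 1.1. Contributions

**Interactive:** We prove the main theorem with $\log^{1/2}(T/\beta)\log^2(1/\delta)$ improved to $\log^{1/4}(T/\beta)\log^{1/4}(1/\delta)$, where $\beta$ is the failure probability. The whole proof is Appendix A, and its only probabilistic estimates are the Gaussian tail bound and the union bound. Since this proof changes the algorithm, Appendix B separately proves the guarantee for the original algorithm, with one parameter retuned.

**Semi-interactive:** Averaging our iterates gives the error bound of their Theorem 5.

**Non-interactive:** Running our updates on a net gives error $\tilde O(\sqrt d/n)$ on the $d$-dimensional ball. This recovers the dependence on $d$ and $n$ in their Theorem 8.

## 2. Related work

Jain & Thakurta bound the sensitivity of the predictor and then cite two theorems of Gupta et al. (2011). The privacy proof there follows Hardt & Rothblum (2010). It divides the noise into three ranges, controls the number of borderline rounds by a coupling and a Chernoff bound, and applies Azuma's inequality. The textbook alternative (Dwork & Roth, 2014) combines the sparse vector technique with advanced composition (Dwork et al., 2010). Target charging (Cohen & Lyu, 2023) replaces the sparse vector step by a mixture decomposition and a concentration bound, and again ends with advanced composition. Nikolov & Tang (2026) use an extension of target charging to answer adaptive inner-product queries. Each of these routes carries out the two tasks described above.

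Our noise is the Gaussian process mechanism of Hall et al. (2012). For test points fixed in advance, that mechanism and a union bound already give error of order $\sqrt{\log T}/n$, so the difficulty lies in adaptivity. Jain & Thakurta considered this mechanism and found that a direct adaptation handles only quadratically many queries. Nikolov et al. (2026) likewise note that their correlated Gaussian noise remains private against adaptive users while its accuracy guarantee is lost.

The union bound over short transcripts comes from adaptive data analysis (Dwork et al., 2015; Blum & Hardt, 2015) and also appears in robust streaming (Ben-Eliezer et al., 2020). Huh (2026) combines it with online gradient descent to control sampling error, which is close to our accuracy argument. The bound on the number of updates is the perceptron argument (Novikoff, 1962), in the Euclidean form used by Gupta et al. and by Jain & Thakurta. The sensitivity bound is also standard (Bousquet & Elisseeff, 2002; Chaudhuri et al., 2011).

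Thus the ingredients are known. What is new, to our knowledge, is applying the transcript count to the privacy noise itself, which makes sequential privacy accounting unnecessary for this theorem.

## 3. Preliminaries

**Privacy:** Two datasets of size $n$ are *neighbors* if they differ in one entry. A *user* is any possibly randomized rule that chooses the next query from what the learner has released so far.

**Definition 1** (Differential privacy; Dwork et al., 2006a;b). *A learner is $(\epsilon,\delta)$-differentially private if, for every user, all neighbors $\mathcal D,\mathcal D'$ and every measurable set $\mathcal O$ of transcripts,*
$$\Pr_{\mathcal D}[\mathcal O]\le e^\epsilon\Pr_{\mathcal D'}[\mathcal O]+\delta .$$

**Kernels and Gaussian noise:** Let $\phi$ map the input domain $\mathcal X$ into a real Hilbert space of any dimension, with $\|\phi(\mathbf z)\|\le R$. The learner accesses $\phi$ only through $K(\mathbf x,\mathbf z)=\langle\phi(\mathbf x),\phi(\mathbf z)\rangle$. We write $G$ for the centered Gaussian process on $\mathcal X$ with covariance $K$. A centered Gaussian variable $\xi$ of variance at most $v^2$ satisfies
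$$\Pr[\xi>u]\le e^{-u^2/(2v^2)}\qquad(u\ge0).\tag{1}$$
Logarithms are natural, $\epsilon>0$, and $\delta,\beta\in(0,1)$.

## 4. Problem Formulation

Let the loss $\ell(u;y)$ be convex and $L$-Lipschitz in $u$, and let $\lambda>0$. From $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ the learner computes the minimizer $\mathbf w^*$ of
$$J(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\langle\mathbf w,\phi(\mathbf x_i)\rangle;y_i)+\frac\lambda2\|\mathbf w\|^2 .$$
Let $C$ be a public upper bound on $\|\mathbf w^*\|$. In round $t=1,\dots,T$ the user sends $\mathbf z_t\in\mathcal X$ and receives $\widehat y_t$.

The theorem of Jain & Thakurta provides an $(\epsilon,\delta)$-differentially private learner for which, with probability at least $1-\beta$,
$$\max_{t\le T}|\widehat y_t-\langle\mathbf w^*,\phi(\mathbf z_t)\rangle|=O\!\left(\frac{CR^2\sqrt{L\log(T/\beta)}\,\log^2(1/\delta)}{\sqrt{n\epsilon\lambda}}\right).\tag{2}$$
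We read (2) in the customary range $\epsilon\le1$ and $\delta,\beta\le1/2$.

The bound also needs an unstated normalization such as $CR\ge1$, because no private learner satisfies it at every scale. To see this, take $\phi\equiv1$, $\lambda=1$ and $\ell(u;y)=-yu$ with $y=\pm1$, so that $\mathbf w^*$ is the mean label. For odd $n$ there are neighbors with $\mathbf w^*=\pm1/n$. With $C=1/n$, (2) promises error $O(n^{-3/2})$. For large $n$ the sign of one answer would then identify the dataset with probability $1-\beta$, which violates privacy at $\epsilon=1$, $\delta=\beta=0.1$.

Our bounds hold at every scale. They have $\sqrt{CR^3}$ in place of $CR^2$, and $\sqrt{CR^3}\le CR^2$ whenever $CR\ge1$.

## 5. Interactive Model

Throughout, put
$$\Delta=\frac{2LR}{\lambda n},\qquad \tau=\frac{2\Delta}{\epsilon}\sqrt{\epsilon+2\log(1/\delta)},\qquad\Lambda=\log(2T/\beta),$$
and define the perturbed predictor
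$$F(\mathbf z)=\langle\mathbf w^*,\phi(\mathbf z)\rangle+\tau G(\mathbf z).$$
Answering with $F$ itself does not work. With the linear kernel and $\mathbf w^*=0$, a user can read off $T-1$ coordinates of the noise and then query the unit vector in that direction. The error is about $\tau\sqrt T$.

**Main Algorithmic Idea:** The learner keeps $F$ hidden and uses it only to decide when, and with which sign, to move a public predictor $\mathbf w$ by a fixed step.

---

**Algorithm 1** Perturb Once, Then Predict

**Require:** $\mathbf w^*$, kernel $K$, and public parameters $n,L,R,\lambda,C,T,\epsilon,\delta,\beta$.

1. Set $\alpha\leftarrow R\sqrt{2C\tau}\,\Lambda^{1/4}$, $B\leftarrow\lfloor C^2R^2/\alpha^2\rfloor$ and $\mathbf w\leftarrow0$. Draw $G$.
2. **For** $t=1,\dots,T$:
   - Receive $\mathbf z_t$.
   - **While** $|F(\mathbf z_t)-\langle\mathbf w,\phi(\mathbf z_t)\rangle|>2\alpha$ and fewer than $B$ updates have been made in total, update
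     $$\mathbf w\leftarrow\mathbf w+\frac{s\alpha}{R^2}\phi(\mathbf z_t),\qquad\text{where } s=\operatorname{sign}\big(F(\mathbf z_t)-\langle\mathbf w,\phi(\mathbf z_t)\rangle\big).$$
   - Set $\mathbf w_t\leftarrow\mathbf w$ and output $\widehat y_t=\langle\mathbf w_t,\phi(\mathbf z_t)\rangle$.

---

**Theorem 2** (Privacy Guarantee). *Algorithm 1 is $(\epsilon,\delta)$-differentially private, even if the user sees all the updates.*

See Appendix A.1 for the proof.

**Utility analysis of Algorithm 1**

**Theorem 3** (Error bound). *Suppose $\|\mathbf w^*\|\le C$. For every adaptive user, with probability at least $1-\beta$, all $t\le T$ satisfy $\|\mathbf w_t-\mathbf w^*\|\le C$ and*
$$|\widehat y_t-\langle\mathbf w^*,\phi(\mathbf z_t)\rangle|\le3\alpha\le9\sqrt{\frac{CLR^3}{n\epsilon\lambda}}\;\Big[\big(\epsilon+2\log\tfrac1\delta\big)\log\tfrac{2T}\beta\Big]^{1/4}.$$

Theorems 2 and 3 together give (2). See Appendix A.2 for the proof.

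**Implementation:** Both $\mathbf w^*$ and $\mathbf w$ are finite combinations of feature vectors, so their predictions need only $K$. The process $G$ is sampled on demand. Let $M$ be the Gram matrix of the earlier queries, $\mathbf k$ their kernel values with $\mathbf z_t$, and $\mathbf v$ their values under $G$. Draw
$$G(\mathbf z_t)\sim N\big(\mathbf k^\top M^+\mathbf v,\;K(\mathbf z_t,\mathbf z_t)-\mathbf k^\top M^+\mathbf k\big),$$
where $M^+$ is the pseudoinverse. The choice of $\mathbf z_t$ depends on $G$ only through values already drawn, so this is the correct conditional law and the simulation is exact. With an incremental Cholesky factorization, round $t$ costs $O(n+t^2)$ operations and kernel evaluations, plus $O(1)$ per update.

**The original algorithm:** Algorithm PINP of Jain & Thakurta costs only $O(n+B)$ per round, which is less when $T$ is large. Given a budget $B$, it sets
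$$\epsilon_0=\frac{\epsilon}{100R\Delta\sqrt B\log(4/\delta)},\qquad\sigma=\frac{4\Lambda}{\epsilon_0},\qquad \mathbf w=0.$$
In round $t$ it draws $\widehat a_t=\langle\mathbf w^*,\phi(\mathbf z_t)\rangle+\mathrm{Lap}(1/\epsilon_0)$. If $|\widehat a_t-\langle\mathbf w,\phi(\mathbf z_t)\rangle|\le\sigma$, it outputs $\langle\mathbf w,\phi(\mathbf z_t)\rangle$. Otherwise it outputs $\widehat a_t$ and adds $s\sigma\phi(\mathbf z_t)/(4R^2)$ to $\mathbf w$, where $s$ is the sign of that difference. It stops once the number of updates is at least $B$.

**Theorem 4** (Guarantees for PINP). *Let $\epsilon\le\log(4/\delta)$. PINP is $(\epsilon,\delta)$-differentially private for every $B\ge1$. If $\|\mathbf w^*\|\le C$ and $B=C\epsilon/(100\Delta\Lambda\log(4/\delta))$, then with probability at least $1-\beta$ it answers all $T$ adaptive queries with error at most*
$$\frac{5CR}{\sqrt B}\le71\sqrt{\frac{CLR^3\log(2T/\beta)\log(4/\delta)}{n\epsilon\lambda}} .$$

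This also gives (2). If this $B$ is below $1$, always answering $0$ meets the bound. We retune $B$ because its printed value makes the threshold $\sigma$ grow like $\Lambda^{3/4}$, whereas (2) requires $\Lambda^{1/2}$. See Appendix B for the proof. No other result here depends on Theorem 4.

## 6. Non-Interactive Setting

In the other two models of Jain & Thakurta, the learner releases a predictor $\widehat{\mathbf w}$. We continue to assume $\|\mathbf w^*\|\le C$.

### 6.1. Test Data Dependent Learner (Semi-interactive model)

The learner receives the unlabeled parts $\mathbf z_1,\dots,\mathbf z_T$ of i.i.d. samples from a test distribution $\mathcal P$, such as the uniform distribution on a finite test set. It runs Algorithm 1 on them and releases $\widehat{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_{t-1}$, where $\mathbf w_0=0$. This is private by Theorem 2.

**Theorem 5** (Error bound). *With probability at least $1-2\beta$,*
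$$\mathbb E_{(\mathbf z,y)\sim\mathcal P}\big[\ell(\langle\widehat{\mathbf w},\phi(\mathbf z)\rangle;y)-\ell(\langle\mathbf w^*,\phi(\mathbf z)\rangle;y)\big]\le L\left(3\alpha+\frac{\alpha B}T+CR\sqrt{\frac{2\log(1/\beta)}T}\right).$$

In the range of Section 4, the sample size used by Jain & Thakurta is $T=\Theta(C/\tau)$. Since $B\le C/\tau$, the right side is then
$$O\!\left((LR)^{3/2}\sqrt{\frac{C\log^{1/2}(1/\delta)\log(T/\beta)}{n\epsilon\lambda}}\right).$$
This is their bound with $\log(T/\beta)$ replaced by its square root. See Appendix C for the proof.

### 6.2. Test Data Independent Learner (Non-interactive model)

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $\phi$ be $L_\phi$-Lipschitz. Fix an ordered $\nu$-net $S\subset\mathcal X$ with $|S|\le(1+2/\nu)^d$. Reset $\alpha=\tau R\sqrt{2\log(2|S|/\beta)}$ and $B=\lfloor C^2R^2/\alpha^2\rfloor$. Starting from $\mathbf w=0$, repeatedly apply the update of Algorithm 1 at the first $\mathbf z\in S$ with $|F(\mathbf z)-\langle\mathbf w,\phi(\mathbf z)\rangle|>2\alpha$. Release $\widehat{\mathbf w}=\mathbf w$ when no such point remains or $B$ updates have been made.

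**Theorem 6** (Privacy and error bound). *This learner is $(\epsilon,\delta)$-differentially private. With probability at least $1-\beta$,*
$$\sup_{\mathbf z\in\mathcal X}|\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf z)\rangle|\le\min\{CR,\;3\alpha+CL_\phi\nu\}.$$

Take $\nu=\sqrt d/n$ and hold the other parameters fixed. The error is then $O(\min\{1,\nu\sqrt{\log(2+1/\nu)}\})$, which is $O(\nu^{2/3})=O(d^{1/3}n^{-2/3})$, as in their Theorem 8. We do not claim that theorem's printed dependence on the other parameters. See Appendix D for the proof.

## A. Interactive Model

The user's coins are independent of $G$. It therefore suffices to prove both theorems with those coins fixed and then average over them. So assume that the user is deterministic.

**Lemma 7.** *There is a set $\mathcal Z\subseteq\mathcal X$ with $|\mathcal Z|\le T(2T)^B$, depending on neither the dataset nor $G$, that contains every query in every run of Algorithm 1.*

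*Proof.* List the updates made before round $t$ as pairs (round, sign), and pad the list with blanks to length $B$. Each entry has at most $2(t-1)+1\le2T$ possible values. The list determines $\mathbf z_t$ by replay: $\mathbf z_1$ is fixed, the list then gives the updates and the answer of round 1, these give $\mathbf z_2$, and so on. Hence each of the $T$ rounds has at most $(2T)^B$ possible queries. ∎

### A.1. Privacy Guarantee

*Proof of Theorem 2.* Let $J,J'$ be the objectives of two neighbors, with minimizers $\mathbf w^*,\mathbf w'$. Both are $\lambda$-strongly convex, and $J-J'$ is $(2LR/n)$-Lipschitz. Therefore
$$\lambda\|\mathbf w^*-\mathbf w'\|^2\le\big[J(\mathbf w')-J(\mathbf w^*)\big]+\big[J'(\mathbf w^*)-J'(\mathbf w')\big]\le\frac{2LR}n\|\mathbf w^*-\mathbf w'\|,$$
so $\|\mathbf w^*-\mathbf w'\|\le\Delta$.

Let $\Pi$ be the orthogonal projection onto the finite-dimensional span of $\phi(\mathcal Z)$, and let $\mathbf g$ be a standard Gaussian vector in that span. On $\mathcal Z$ we may take $G(\mathbf z)=\langle\mathbf g,\phi(\mathbf z)\rangle$, since this has covariance $K$. Then
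$$F(\mathbf z)=\langle\mathbf u,\phi(\mathbf z)\rangle\quad(\mathbf z\in\mathcal Z),\qquad\text{where }\mathbf u=\Pi\mathbf w^*+\tau\mathbf g .$$
The entire run is a function of $\mathbf u$, and the function is the same for every dataset. So it suffices to show that $\mathbf u$ is private.

Put $\mathbf h=\Pi(\mathbf w^*-\mathbf w')/\tau$, so that $\|\mathbf h\|\le\Delta/\tau$. At the point $\mathbf u$, the log-ratio of the densities under the two datasets is
$$\tfrac12\|\mathbf g+\mathbf h\|^2-\tfrac12\|\mathbf g\|^2=\langle\mathbf g,\mathbf h\rangle+\tfrac12\|\mathbf h\|^2 .$$
By (1), outside an event of probability at most $\delta$ this is at most
$$\frac\Delta\tau\sqrt{2\log(1/\delta)}+\frac{\Delta^2}{2\tau^2}\le\frac\epsilon2+\frac\epsilon8<\epsilon .$$
Hence $\Pr_{\mathcal D}[\mathbf u\in\mathcal O]\le e^\epsilon\Pr_{\mathcal D'}[\mathbf u\in\mathcal O]+\delta$ for every measurable $\mathcal O$. ∎

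### A.2. Utility Guarantee

*Proof of Theorem 3.* If $B=0$, then $\mathbf w$ stays $0$ and every error is at most $CR<\alpha$. So let $B\ge1$. The choice of $\alpha$ gives
$$\frac{\alpha^2}{2\tau^2R^2}=2\Lambda\frac{C^2R^2}{\alpha^2}\ge(B+1)\Lambda .$$
By (1) and Lemma 7,
$$\Pr\Big[\max_{\mathbf z\in\mathcal Z}|\tau G(\mathbf z)|>\alpha\Big]\le(2T)^{B+1}e^{-(B+1)\Lambda}=\beta^{B+1}\le\beta .$$
Assume from now on that $|\tau G|\le\alpha$ on $\mathcal Z$.

Suppose the residual $F(\mathbf z_t)-\langle\mathbf w,\phi(\mathbf z_t)\rangle$ has sign $s$ and absolute value above $2\alpha$. Then $s\langle\mathbf w^*-\mathbf w,\phi(\mathbf z_t)\rangle>\alpha$, and expanding the square gives
$$\Big\|\mathbf w^*-\mathbf w-\frac{s\alpha}{R^2}\phi(\mathbf z_t)\Big\|^2<\|\mathbf w^*-\mathbf w\|^2-\frac{2\alpha^2}{R^2}+\frac{\alpha^2}{R^2}=\|\mathbf w^*-\mathbf w\|^2-\frac{\alpha^2}{R^2}.\tag{3}$$
So $\|\mathbf w^*-\mathbf w\|$ never exceeds its initial value, which is at most $C$.

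If such a residual occurred after $B$ updates, (3) would produce a squared norm below $C^2-(B+1)\alpha^2/R^2<0$. Thus every while loop ends with a residual of absolute value at most $2\alpha$, and
$$|\widehat y_t-\langle\mathbf w^*,\phi(\mathbf z_t)\rangle|\le2\alpha+|\tau G(\mathbf z_t)|\le3\alpha .$$
Substituting $\alpha$, $\tau$ and $\Delta$ gives the stated bound, since $3\sqrt8<9$. ∎

## B. The Original Algorithm

Charging the privacy loss to the updates is the idea of Hardt & Rothblum (2010) and Cohen & Lyu (2023). Bounding a moment of the likelihood ratio is also standard (Abadi et al., 2016; see Zhu & Wang, 2020, for threshold tests). Here one inequality, (4), does both.

*Proof of Theorem 4.* **Privacy.** Fix a deterministic user and neighbors $\mathcal D,\mathcal D'$. Record $\widehat a_t$ in update rounds, and a symbol $\bot$ in all other rounds, including those after stopping. This record determines the transcript. Put
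$$b=\frac{\epsilon}{50\sqrt B\log(4/\delta)},\qquad m=1+\frac{\log(2/\delta)}\epsilon,\qquad\gamma=4m^2b^2 .$$
The assumption on $\epsilon$ gives $mb\le1/(25\sqrt B)$.

Fix the record before a round. Let $x$ be the likelihood ratio, $\mathcal D$ over $\mathcal D'$, of the next entry, and let $U$ indicate an update. All expectations are under $\mathcal D'$, so $\mathbb Ex=1$. The true predictions differ by at most $R\Delta$, so the two Laplace densities are within a factor $e^{\epsilon_0R\Delta}=e^{b/2}$ of each other. Hence $|x-1|\le b$.

The variable $x-1$ has mean zero and is constant on $\{U=0\}$. Therefore
$$\mathbb E|x-1|=\mathbb E\big[|x-1|U\big]+\big|\mathbb E[(x-1)U]\big|\le2b\,\mathbb EU,$$
and so $\mathbb E(x-1)^2\le2b^2\,\mathbb EU$. Bernoulli's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
$$\tfrac12\le x^m\le e^{m(x-1)}\le1+m(x-1)+m^2(x-1)^2 .$$
It follows that $\mathbb Ex^m\le1+2m^2b^2\,\mathbb EU\le1+\gamma\,\mathbb E[x^mU]$, that is,
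$$\mathbb E\big[x^m(1-\gamma)^U\big]\le1.\tag{4}$$

Let $X$ be the likelihood ratio of the whole record, which is the product of the ratios $x$. There are at most $\lceil B\rceil\le2B$ updates, so iterating (4) gives $\mathbb EX^m\le(1-\gamma)^{-2B}\le(1-2B\gamma)^{-1}\le2$. Consequently
$$\Pr_{\mathcal D}[X>e^\epsilon]=\mathbb E\big[X\mathbf 1\{X>e^\epsilon\}\big]\le e^{-(m-1)\epsilon}\,\mathbb EX^m\le\delta,$$
which proves privacy.

**Utility.** Here put $\alpha=\sigma/4=\Lambda/\epsilon_0$. For the stated $B$, this equals $CR/\sqrt B$. With probability at least $1-Te^{-\Lambda}\ge1-\beta$, all Laplace draws have absolute value at most $\alpha$. Every update then satisfies (3). So the number of updates stays strictly below $C^2R^2/\alpha^2=B$, and PINP does not stop early. Each error is at most $\sigma+\alpha=5\alpha$. ∎

## C. Test Data Dependent Learner (Semi-interactive model)

We use the online-to-batch argument of Cesa-Bianchi et al. (2004). It relies on Azuma's inequality: a sum of $T$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2T\log(1/\beta)}$ with probability at most $\beta$.

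*Proof of Theorem 5.* Let $e_t(\mathbf z)=\min\{CR,\,|\langle\mathbf w_{t-1}-\mathbf w^*,\phi(\mathbf z)\rangle|\}$. The point $\mathbf z_t$ is independent of the first $t-1$ rounds. By Azuma's inequality, with probability at least $1-\beta$,
$$\sum_t\mathbb E_{\mathbf z}\,e_t(\mathbf z)\le\sum_te_t(\mathbf z_t)+CR\sqrt{2T\log(1/\beta)} .$$
Suppose the event of Theorem 3 also holds. Each round ends with error at most $3\alpha$, and each update moves the current prediction by at most $\alpha$. Hence $\sum_te_t(\mathbf z_t)\le3\alpha T+\alpha B$. Also $\|\mathbf w_{t-1}-\mathbf w^*\|\le C$, so the truncation at $CR$ has no effect, and
$$|\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf z)\rangle|\le\frac1T\sum_te_t(\mathbf z).$$
Take expectations over $\mathbf z$ and use that $\ell$ is $L$-Lipschitz. ∎

## D. Test Data Independent Learner (Non-interactive model)

*Proof of Theorem 6.* The output is a fixed function of the values of $F$ on $S$. Appendix A.1, with $S$ in place of $\mathcal Z$, therefore gives privacy.

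By (1), with probability at least $1-\beta$ we have $|\tau G|\le\alpha$ on $S$. As in Appendix A.2, inequality (3) then shows that $\|\widehat{\mathbf w}-\mathbf w^*\|\le C$ and that the error on $S$ is at most $3\alpha$. The function $\mathbf z\mapsto\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf z)\rangle$ is thus bounded by $CR$ and is $CL_\phi$-Lipschitz. Every point of $\mathcal X$ lies within $\nu$ of $S$, which gives the bound. ∎
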